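\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand\de{\mathrm{d}}
\newcommand\law{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Correlation Bounds for Synchronized L\'evy Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ stable parallel queues driven by a L\'evy process without negative jumps, where the net input of each station exceeds that of the previous one by a subordinator. The successive differences of the steady-state contents are the buffer contents of a tandem fluid network. Let $\delta<1$ be the ratio of the spare capacities of stations $l$ and $j<l$. We show that a function of buffers $1,\ldots,j$ has correlation at most $\sqrt\delta$ with a monotone function of buffers $l,\ldots,n$, and at most $\sqrt{2\delta/(1+\delta)}$ with an arbitrary function of the total content of buffers $j+1,\ldots,l$. Neither constant can be improved, for any $\delta$. When a single nondeterministic subordinator feeds the tandem, the maximal correlation of adjacent buffers equals $\sqrt\delta$, whatever the jump distribution. For inputs with finite third moments we also find, for each $\delta$, the supremum of the ordinary correlation of the first two buffers. It tends to $\sqrt3/2$ as $\delta\uparrow1$, whereas the known bound for independent inputs is $1/\sqrt3$.
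\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 60G51, 60K25, 60E15, 90B05.

\section{Introduction}
\label{intro}

We study a system of $n$ fluid queues with net input processes $Y_k=X_1+\ldots+X_k$, $1\le k\le n$. Here $X$ is an $n$-dimensional L\'evy process, $X_1$ has no negative jumps and $X_2,\ldots,X_n$ are nondecreasing. The coordinates of $X$ may be dependent. The \emph{spare capacity} of station $k$ is $m_k=-EY_k(1)$, and we assume that $m_1>\ldots>m_n>0$. If $Z^*$ is the steady-state content vector, then the differences $W_k^*=Z_k^*-Z_{k-1}^*$ are the buffer contents of a tandem fluid network. We refer to $W_k^*$ as buffer $k$, and we ask how strongly the buffers can be correlated.

Kella and Boxma \cite{kb2020} expressed $W^*$ as a sum of $n$ independent vectors, extending \cite{kella1993} and \cite{bbrw2014}; see also \cite{ddr2007}. The buffers themselves are typically not independent \cite{kella2000}. To our knowledge, the size of their dependence has been studied in two ways. For two stations with independent subordinator inputs, the ordinary correlation of the buffers lies between $0$ and $1/\sqrt3$; see \cite{kw1992} and Corollary~4.1 of \cite{kella1993}. Further, the buffers become asymptotically independent in scaling regimes where the ratios $m_{k+1}/m_k$ tend to zero. This is shown in \cite{kbm2016} and, for tree networks, in \cite{dkm2026}, for a single input satisfying moment or regular variation conditions.

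The bounds of this paper hold for every fixed system, and involve the input only through $\delta=m_l/m_j$, where $j<l$ are the stations being compared.
\begin{itemize}
\item A function of buffers $1,\ldots,j$ and a monotone function of buffers $l,\ldots,n$ have correlation at most $\sqrt\delta$ (Theorem~\ref{thm1}).
\item A function of buffers $1,\ldots,j$ and an arbitrary function of $Z_l^*-Z_j^*$ have correlation at most $\sqrt{2\delta/(1+\delta)}$ (Theorem~\ref{thm2}).
\item If the input has finite third moments and $Y_j$ is not deterministic, then (Theorem~\ref{thm3})
\[
\Corr(Z_j^*,Z_l^*-Z_j^*)\le\sqrt{1-\tfrac14\big(1+\sqrt{1-\delta}\big)^2}\,,\qquad
\Corr(Z_j^*,Z_l^*)\le\tfrac12\sqrt\delta\,(3-\delta).
\]
\end{itemize}
For each $\delta\in(0,1)$ we construct inputs which attain or approach each of these four constants. In particular, the bound $1/\sqrt3$ does not extend to the dependent inputs of \cite{kb2020}, and $\sqrt3/2$ takes its place. We also obtain an insensitivity result. If one nondeterministic subordinator feeds the tandem, then the maximal correlation of buffers $j$ and $j+1$ is exactly $\sqrt{m_{j+1}/m_j}$ (Corollary~\ref{cor1}). This may be compared with the theorem of Dembo, Kagan and Shepp \cite{dks2001} that the $j$th and $l$th partial sums of a nondegenerate square integrable i.i.d.\ sequence have maximal correlation $\sqrt{j/l}$.

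Section~\ref{model} fixes the notation and states what we use from \cite{kb2020}. The bounds and the extremal examples are in Section~\ref{main}. The closing remarks of that section give two counterexamples to extensions of Theorem~\ref{thm1}, and an application to priority queues.

\section{The model and preliminaries}
\label{model}

Throughout, $n\ge2$ and $X$ is a L\'evy process in $\mathbb{R}^n$ started at zero. The coordinate $X_1$ has no negative jumps, $X_2,\ldots,X_n$ are subordinators none of which is identically zero, and $m_n>0$. For $\alpha\in\mathbb{R}_+^n$ we write $Ee^{-\alpha^TX(t)}=e^{\varphi(\alpha)t}$, so that
\begin{equation}\label{phi}
\varphi(\alpha)=-c^T\alpha+\frac{\sigma^2}{2}\alpha_1^2+\int_{\mathbb{R}_+^n}\left(e^{-\alpha^Tx}-1+\alpha_1x_11_{(0,1]}(x_1)\right)\nu(\de x),
\end{equation}
with $c_2,\ldots,c_n\ge0$. Station $k$ holds $Z_k(t)=Y_k(t)-\inf_{s\le t}Y_k(s)$, and $W_k=Z_k-Z_{k-1}$ with $Z_0=0$. By time reversal, the steady-state vector may be realized as
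\begin{equation}\label{sup}
Z_k^*=\sup_{t\ge0}Y_k(t),\qquad 1\le k\le n.
\end{equation}
Deleting some of the processes $Y_k$ leaves a system of the same kind.

We call the system a \emph{single-source tandem} if $Y_k(t)=J(t)-r_kt$, where $J$ is a driftless subordinator and $r_1>\ldots>r_n>EJ(1)>0$. This is the model of \cite{kw1992}, with any drift of the input absorbed in the release rates $r_k$.

Let $T_k(x)$ be the first time at which $Y_k=-x$, and let $W^{k*}$ have the limiting distribution of $W(T_k(x))$ as $x\to\infty$. The first $k$ coordinates of $W^{k*}$ vanish. Denote the Laplace--Stieltjes transforms (LSTs) of $W^*$ and $W^{k*}$ by $\Phi_0$ and $\Phi_k$. Thus $\Phi_k$ depends only on $\alpha_{k+1},\ldots,\alpha_n$, and $\Phi_n=1$. We need three results from Section~3 of \cite{kb2020}.

\begin{itemize}
\item[(a)] For $k<n$, $S_k(x)=(X_{k+1}(T_k(x)),\ldots,X_n(T_k(x)))$ is a subordinator in $x$. Its LST is $e^{-x\psi_k}$, where $\psi_k=\psi_k(\alpha_{k+1},\ldots,\alpha_n)$ satisfies
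\[
\varphi(\psi_k,\ldots,\psi_k,\alpha_{k+1},\ldots,\alpha_n)=0.
\]
We put $\psi_n=0$.
\item[(b)] For $\alpha\in\mathbb{R}_+^n$ and with $\alpha_{n+1}=0$,
\begin{equation}\label{bar}
\varphi(\alpha)\Phi_0(\alpha)=\sum_{k=1}^n(\alpha_k-\alpha_{k+1})\,m_k\Phi_k(\alpha).
\end{equation}
This is Corollary~1 of \cite{kb2020}, written for $W^*$ instead of $Z^*$.
\item[(c)] Each of the $n$ factors
\begin{equation}\label{factors}
\frac{\Phi_0}{\Phi_1}=\frac{m_1(\alpha_1-\psi_1)}{\varphi(\alpha)},\qquad
\frac{\Phi_{k-1}}{\Phi_k}=\frac{m_k(\alpha_k-\psi_k)}{m_{k-1}(\alpha_k-\psi_{k-1})},\quad 2\le k\le n,
\end{equation}
is the LST of a nonnegative random vector.
\end{itemize}
By (c), for each $j<n$ we can arrange that
\begin{equation}\label{decomp}
W^*=V+W^{j*},\qquad\text{with $V\ge0$ independent of $W^{j*}$}.
\end{equation}
The buffers $W_1^*,\ldots,W_j^*$ are then the first $j$ coordinates of $V$.

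All functions below are Borel measurable, and correlations are taken only between variables of finite positive variance. The \emph{maximal correlation} of random vectors $H_1,H_2$ is
\[
\rho(H_1,H_2)=\sup_{f,g}\Corr(f(H_1),g(H_2)),
\]
and is zero if one of them is constant. By the Cauchy--Schwarz inequality, for a real random variable $H$,
\begin{equation}\label{cs}
\Corr(f(V),H)^2\le\frac{\Var E[H\mid V]}{\Var H}\,.
\end{equation}
We write $\law(H)$ for the law of $H$, and $\Pi,\Pi'$ for independent Poisson processes of rate one.

\section{The main results}
\label{main}

We begin by comparing the laws of $W^*$ and $W^{k*}$. We then treat monotone, arbitrary and linear functions of the buffers in turn. For $k=n=2$, the following lemma is a rewriting of the identity in \cite{kb2020} which relates $W_2^*$ and $W_2^{1*}$ through two residual lifetime variables.

\begin{lemma}\label{lem1}
For $2\le k\le n$ there is a nonnegative random vector $\Delta$, defined jointly with $W^*$, such that on the coordinates $k,\ldots,n$,
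\begin{equation}\label{mix}
m_{k-1}\law(W^{(k-1)*})-m_k\law(W^{k*})=(m_{k-1}-m_k)\,\law(W^*+\Delta).
\end{equation}
For $k=n$, $\Delta$ is independent of $W^*$ and has LST $\eta(\alpha)/(\alpha EX_n(1))$, where $\eta(\alpha)=-\log Ee^{-\alpha X_n(1)}$.
\end{lemma}

\begin{proof}
Fix $\alpha_k,\ldots,\alpha_n\ge0$, and put $\beta=\psi_k$ and
\[
\alpha'=(\beta,\ldots,\beta,\alpha_k,\alpha_{k+1},\ldots,\alpha_n),\qquad
\alpha''=(\beta,\ldots,\beta,\beta,\alpha_{k+1},\ldots,\alpha_n).
\]
Since $\varphi(\alpha'')=0$, subtracting \eqref{bar} at $\alpha''$ from \eqref{bar} at $\alpha'$ gives
\[
\varphi(\alpha')\Phi_0(\alpha')=(\beta-\alpha_k)(m_{k-1}\Phi_{k-1}-m_k\Phi_k).
\]
On the other hand, by \eqref{phi}, $\varphi(\alpha')=\varphi(\alpha')-\varphi(\alpha'')=(\beta-\alpha_k)\Theta$, where
\[
\Theta=c_k+\int_{\mathbb{R}_+^n}\int_0^{x_k}\exp\Big(-\alpha_ku-\sum_{i>k}\alpha_ix_i-\beta(x_1+\ldots+x_k-u)\Big)\de u\,\nu(\de x).
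\]
Hence
\begin{equation}\label{mixLST}
m_{k-1}\Phi_{k-1}-m_k\Phi_k=\Phi_0(\alpha')\,\Theta,
\end{equation}
first for $\alpha_k\ne\beta$ and then, by continuity, for all $\alpha_k\ge0$.

By (a), $e^{-\beta y}$ is an LST in $(\alpha_{k+1},\ldots,\alpha_n)$ for every $y\ge0$. So $\Theta$ is the LST of a measure on $\mathbb{R}_+^{n-k+1}$ of total mass $c_k+\int x_k\,\nu(\de x)=m_{k-1}-m_k$. For the same reason,
\[
\Phi_0(\alpha')=E\exp\Big(-\beta Z_{k-1}^*-\sum_{i\ge k}\alpha_iW_i^*\Big)
\]
is the LST of $(W_k^*,\ldots,W_n^*)+(0,S_k(Z_{k-1}^*))$, with $S_k$ taken independent of $W^*$. Now \eqref{mix} follows from \eqref{mixLST} by uniqueness of transforms. For $k=n$ the term $S_k$ is absent, $\beta=0$ and $\Theta=\eta(\alpha_n)/\alpha_n$.
\end{proof}

\noindent
{\bf Monotone functions of the downstream buffers}

\begin{theorem}\label{thm1}
Let $1\le j<l\le n$. For every $f$ and every coordinatewise nondecreasing $g$,
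\[
\big|\Corr\big(f(W_1^*,\ldots,W_j^*),\,g(W_l^*,\ldots,W_n^*)\big)\big|\le\sqrt{m_l/m_j}\,.
\]
In every single-source tandem, equality holds for the indicators of $\{W_j^*>0\}$ and $\{W_l^*>0\}$.
\end{theorem}

\begin{proof}
Put $\delta=m_l/m_j$, regard $g$ as a function on $\mathbb{R}_+^n$, and let $K$ and $F$ be the distribution functions of $g(W^*)$ and $g(W^{j*})$. For $j<k\le l$, Lemma~\ref{lem1} yields
\[
m_{k-1}P\big(g(W^{(k-1)*})>y\big)-m_kP\big(g(W^{k*})>y\big)\ge(m_{k-1}-m_k)(1-K(y)).
\]
Summing over $k$ gives $m_j(1-F)\ge(m_j-m_l)(1-K)$, that is, $F-K\le\delta(1-K)$.

With $V$ as in \eqref{decomp}, let $h_y=P(g(W^*)\le y\mid V)$. Then $Eh_y=K(y)$, and $h_y\le F(y)$ because $V\ge0$. So for $x\le y$,
\begin{equation}\label{covh}
\Cov(h_x,h_y)\le K(x)\big(F(y)-K(y)\big)\le\delta K(x)\big(1-K(y)\big).
\end{equation}
The right side is $\delta$ times the covariance of the indicators of $\{g(W^*)\le x\}$ and $\{g(W^*)\le y\}$. If $|g|\le C$, then $g=C-\int_{-C}^C1_{\{g\le y\}}\de y$. Integrating over $x$ and $y$, as in Hoeffding's covariance formula, we get
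\[
\Var E[g(W^*)\mid V]\le\delta\Var g(W^*).
\]
Truncation extends this to square integrable $g$, and the bound follows from \eqref{cs}.

Now consider a single-source tandem and let $\mu=EJ(1)$. If $Z_{k-1}^*>0$, then its supremum in \eqref{sup} is approached along times bounded away from zero, and so $Z_k^*>Z_{k-1}^*$. Hence $\{W_k^*=0\}=\{Z_k^*=0\}$, and these events decrease in $k$. Their probabilities are $p_k=1-\mu/r_k$ by the Pollaczek--Khinchin formula, so that $p_k/(1-p_k)=m_k/\mu$. The squared correlation of the $j$th and $l$th indicators is therefore
\[
\frac{p_l^2(1-p_j)^2}{p_j(1-p_j)\,p_l(1-p_l)}=\frac{p_l/(1-p_l)}{p_j/(1-p_j)}=\frac{m_l}{m_j}\,.\qedhere
\]
\end{proof}

\noindent
{\bf Arbitrary functions}

\smallskip\noindent
When $g$ is not monotone, the indicators enter with coefficients of both signs and the inequality \eqref{covh} cannot be integrated. We get around this by conditioning on additional information, chosen so that \eqref{covh} becomes an equality.

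Take $j=n-1$ and $\delta=m_n/m_{n-1}$, and write the last coordinate of \eqref{decomp} as $W_n^*=A+B$, with $A=V_n$. By \eqref{factors}, $B$ has LST $\delta\alpha/(\alpha-\psi_{n-1}(\alpha))$. This is the generalized Pollaczek--Khinchin formula for the subordinator $S=S_{n-1}$, whose mean is $1-\delta$. Thus
\begin{equation}\label{Bsup}
\law(B)=\law\Big(\sup_{x\ge0}\,(S(x)-x)\Big).
\end{equation}
Let $\Delta$ be as in Lemma~\ref{lem1} with $k=n$, independent of $(A,B)$, and put $\xi=A+\Delta$. Then \eqref{mix} reads
\begin{equation}\label{Bmix}
\law(B)=\delta\,\law(0)+(1-\delta)\,\law(\xi+B).
\end{equation}

\begin{lemma}\label{lem2}
If $Eg(\xi+B)^2<\infty$, then $\Var E[g(\xi+B)\mid\xi]\le\delta\Var g(\xi+B)$.
\end{lemma}

\begin{proof}
Realize $B$ as in \eqref{Bsup}, with $S$ independent of $\xi$. The process $\xi+S(x)-x$ has no negative jumps and drifts to $-\infty$, so it hits zero. As in the usual derivation of the two-sided exit formula, let $M$ be its supremum up to the first such time and $B'$ its supremum afterwards. Then $\xi+B=\max(M,B')$. By the strong Markov property, $B'$ is distributed as $B$ and is independent of $(\xi,M)$.

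Let $F$ and $K$ be the distribution functions of $B$ and $\xi+B$. By \eqref{Bmix}, $F-K=\delta(1-K)$ on $[0,\infty)$. Put
\[
h_y=P(\xi+B\le y\mid\xi,M)=F(y)1_{\{M\le y\}}.
\]
For $0\le x\le y$ we have $h_xh_y=F(y)h_x$, and so
\[
\Cov(h_x,h_y)=K(x)\big(F(y)-K(y)\big)=\delta K(x)\big(1-K(y)\big).
\]
By bilinearity,
\[
\Var E[g(\xi+B)\mid\xi,M]=\delta\Var g(\xi+B)
\]
for every linear combination $g$ of the functions $1_{[0,y]}$. These combinations are dense in $L^2(\law(\xi+B))$, so the identity holds for all square integrable $g$. Conditioning on $\xi$ alone cannot increase the left side.
\end{proof}

\begin{theorem}\label{thm2}
Let $1\le j<l\le n$, $\delta=m_l/m_j$ and
\[
\rho_{jl}=\rho\big((W_1^*,\ldots,W_j^*),\,W_{j+1}^*+\ldots+W_l^*\big).
\]
\begin{itemize}
\item[(i)] If $X_{j+1},\ldots,X_l$ are deterministic, then $\rho_{jl}\le\sqrt\delta$.
\item[(ii)] In general, $\rho_{jl}\le\sqrt{2\delta/(1+\delta)}$.
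\item[(iii)] For $n=2$ and each $\delta\in(0,1)$, the constant in (ii) is the supremum of $\rho_{12}$ over all inputs with $m_2/m_1=\delta$, and even over those with $X_1$ and $X_2$ independent.
\end{itemize}
\end{theorem}

\begin{proof}
After deleting all processes except $Y_1,\ldots,Y_j,Y_l$, we may assume that $l=j+1=n$. Since $E[g(W_n^*)\mid V]=E[g(W_n^*)\mid A]$, by \eqref{cs} it suffices to bound the variance of the latter.

(i) Here $\Delta=0$ and $\xi=A$, so this is Lemma~\ref{lem2}.

(ii) Let $A'$ be a copy of $A$ independent of $(A,\Delta,B)$, and put $R=A'+\xi+B$. By \eqref{Bmix}, the law of $(A,W_n^*)$ is the mixture of the laws of $(A,A)$ and $(A,R)$ with weights $\delta$ and $1-\delta$. Writing $u(A)=E[g(R)\mid A]$, we obtain
\begin{align}
E[g(W_n^*)\mid A]&=\delta g(A)+(1-\delta)u(A),\label{cond}\\
\Var g(W_n^*)&\ge\delta\Var g(A)+(1-\delta)\Var g(R).\label{total}
\end{align}
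Next we use an orthogonality argument of the kind found in \cite{dks2001}. By symmetry, $E[g(R)\mid A']=u(A')$. Let $g_1(\xi+B)=E[g(R)\mid\xi+B]$. Since $A'$ and $\xi+B$ are independent, Bessel's inequality gives
\[
\Var g(R)\ge\Var u(A')+\Var g_1(\xi+B).
\]
Moreover, $u(A)$ is the conditional expectation given $A$ of $E[g_1(\xi+B)\mid\xi]$. So Lemma~\ref{lem2} gives $\Var u(A)\le\delta\Var g_1(\xi+B)$. Together these yield
\[
\Var u(A)\le\theta\Var g(R),\qquad\theta=\frac{\delta}{1+\delta}\,.
\]
By \eqref{cond}, the triangle and Cauchy--Schwarz inequalities, and \eqref{total},
\begin{align*}
\Var E[g(W_n^*)\mid A]&\le\Big(\delta\sqrt{\Var g(A)}+(1-\delta)\sqrt{\theta\Var g(R)}\Big)^2\\
&\le\big(\delta+(1-\delta)\theta\big)\Var g(W_n^*).
\end{align*}
Since $\delta+(1-\delta)\theta=2\theta$, this proves (ii).

(iii) We put the second input on a fine lattice, so that $W_2^*$ reveals whether $B=0$. For $\varepsilon\in(0,1)$ and $h>0$ let
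\[
X_1(t)=\Pi(\varepsilon t)-t,\qquad X_2(t)=h\,\Pi'(ct/h),\qquad c=(1-\delta)(1-\varepsilon).
\]
Then $m_1=1-\varepsilon$ and $m_2/m_1=\delta$. Let $\varphi_1$ be the Laplace exponent of $X_1$. For independent inputs $\varphi(\alpha)=\varphi_1(\alpha_1)-\eta(\alpha_2)$, so by \eqref{factors} the LST of $(W_1^*,A)$ is $\Lambda(\alpha_1,\eta(\alpha_2))$, where
\[
\Lambda(\alpha_1,q)=\frac{m_1(\alpha_1-\varphi_1^{-1}(q))}{\varphi_1(\alpha_1)-q}\,.
\]
Applying this with $ct$ in place of $X_2(t)$ shows that $\Lambda$ is the LST of a pair $(W_1^*,G)$. We may therefore take $A=X_2(G)$, with $X_2$ independent of that pair. Since $\varphi_1(\alpha_1)/\alpha_1\to1$ as $\alpha_1\to\infty$, the function $\Lambda$ tends to $1-\varepsilon$ when either argument tends to infinity with the other fixed. Hence the events $\{W_1^*>0\}$ and $\{G>0\}$ agree a.s.\ and have probability $\varepsilon$.

Let $N$ be independent of everything else, with $P(N=i)=\delta(1-\delta)^i$ for $i\ge0$. Iterating \eqref{Bmix}, we can write
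\[
W_2^*=A+\sum_{i=1}^N(A_i+\Delta_i),
\]
where the $(G_i,A_i,\Delta_i)$ are independent copies of $(G,A,\Delta)$. Here $A\in h\mathbb{Z}$, while $\Delta$ is uniform on $(0,h)$. So, almost surely, $W_2^*\in h\mathbb{Z}$ exactly when $N=0$. Let $I_0=1_{\{W_1^*>0\}}$, $I_i=1_{\{G_i>0\}}$ and
\[
g(w)=1_{\{w>\sqrt h\}}\big(1_{\{w\in h\mathbb{Z}\}}+\theta1_{\{w\notin h\mathbb{Z}\}}\big).
\]
If $I_0,\ldots,I_N$ all vanish, then $W_2^*\le Nh$. Also, $X_2(t)\to ct$ in probability as $h\downarrow0$, and the law of $G$ does not depend on $h$. Thus, with probability tending to one as $h\downarrow0$, $g(W_2^*)$ equals
\[
\Gamma=I_01_{\{N=0\}}+\theta\max(I_0,\ldots,I_N)1_{\{N\ge1\}}.
\]
It follows that $\liminf_{h\downarrow0}\rho_{12}\ge\Corr(I_0,\Gamma)$. Since $E[N+1;N\ge1]=(1-\delta^2)/\delta$, we have $E\Gamma=O(\varepsilon)$ and
\[
E[I_0\Gamma]=\varepsilon\big(\delta+(1-\delta)\theta\big)=2\theta\varepsilon,\qquad
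E\Gamma^2\le\varepsilon\Big(\delta+\theta^2\frac{1-\delta^2}{\delta}\Big)=2\theta\varepsilon.
\]
Therefore $\liminf_{\varepsilon\downarrow0}\Corr(I_0,\Gamma)\ge\sqrt{2\theta}$, as required.
\end{proof}

In a single-source tandem, $X_2,\ldots,X_n$ are deterministic. Theorem~\ref{thm2}(i) and the equality case of Theorem~\ref{thm1} then give the following.

\begin{corollary}\label{cor1}
In every single-source tandem and for $1\le j<n$,
\[
\rho(W_j^*,W_{j+1}^*)=\rho\big((W_1^*,\ldots,W_j^*),W_{j+1}^*\big)=\sqrt{\frac{r_{j+1}-EJ(1)}{r_j-EJ(1)}}\,.
\]
\end{corollary}

\noindent
{\bf The ordinary correlation coefficient}

\begin{theorem}\label{thm3}
Let $1\le j<l\le n$ and $\delta=m_l/m_j$. Suppose that $Y_j(1)$ and $Y_l(1)$ have finite third moments and that $Y_j$ is not deterministic. Then
\begin{align}
0\le\Corr(Z_j^*,Z_l^*-Z_j^*)&\le\sqrt{1-\tfrac14\big(1+\sqrt{1-\delta}\big)^2}\,,\label{lin1}\\
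0\le\Corr(Z_j^*,Z_l^*)&\le\tfrac12\sqrt\delta\,(3-\delta).\label{lin2}
\end{align}
For $n=2$ and each $\delta\in(0,1)$, both upper bounds are the suprema over all such inputs with $m_2/m_1=\delta$.
\end{theorem}

\begin{proof}
Keeping only $Y_j$ and $Y_l$, and rescaling time, we may assume that $n=2$, $m_1=1$ and $m_2=\delta$. Put $a=1-\delta$ and $U=W_2^*+aW_1^*$. Let $v_{rs}$ be the joint cumulant of order $(r,s)$ of $X_1(1)$ and the centered variable $X_2(1)+aX_1(1)$. With $z=x_2+ax_1$ we have $v_{rs}=\int x_1^rz^s\,\nu(\de x)$ for $r+s=3$. Also,
\begin{equation}\label{vineq}
v_{20}>0,\qquad v_{11}=av_{20}+\int x_1x_2\,\nu(\de x)\ge av_{20},\qquad v_{11}^2\le v_{20}v_{02}.
\end{equation}

We first compute the covariance matrix of $(W_1^*,U)$. Put $\gamma=\alpha_1-a\alpha_2$, so that $\alpha^TW^*=\gamma W_1^*+\alpha_2U$. As $\alpha\to0$ in $\mathbb{R}_+^2$,
\begin{align*}
\varphi(\alpha)&=\gamma+\tfrac12\big(v_{20}\gamma^2+2v_{11}\gamma\alpha_2+v_{02}\alpha_2^2\big)\\
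&\quad-\tfrac16\big(v_{30}\gamma^3+3v_{21}\gamma^2\alpha_2+3v_{12}\gamma\alpha_2^2+v_{03}\alpha_2^3\big)+o(|\alpha|^3).
\end{align*}
Solving $\varphi(\psi_1,\alpha_2)=0$ gives
\[
\psi_1-a\alpha_2=-\tfrac12v_{02}\alpha_2^2+\big(\tfrac16v_{03}+\tfrac12v_{11}v_{02}\big)\alpha_2^3+o(\alpha_2^3).
\]
The reciprocal of the first factor in \eqref{factors} is the average of $\partial\varphi/\partial\alpha_1$ between $(\psi_1,\alpha_2)$ and $(\alpha_1,\alpha_2)$. Since $\varphi$ is three times continuously differentiable on $\mathbb{R}_+^2$, the reciprocals of the two factors are, up to $o(|\alpha|^2)$,
\begin{gather*}
1+\tfrac12v_{20}\gamma+v_{11}\alpha_2-\tfrac12\Big(\tfrac13v_{30}\gamma^2+v_{21}\gamma\alpha_2+\big(v_{12}+\tfrac12v_{20}v_{02}\big)\alpha_2^2\Big),\\
1+\frac{v_{02}}{2\delta}\alpha_2-\frac1{2\delta}\Big(\tfrac13v_{03}+v_{11}v_{02}\Big)\alpha_2^2.
\end{gather*}
If the reciprocal of an LST is $1+\ell-q/2+o(|\alpha|^2)$, with $\ell$ linear and $q$ quadratic, then second moments are finite and the covariance form is $q+\ell^2$. Hence
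\begin{align}
\Var W_1^*&=\frac{v_{30}}3+\frac{v_{20}^2}4,\qquad
\Cov(W_1^*,U)=\frac{v_{21}}2+\frac{v_{20}v_{11}}2,\nonumber\\
\Var U&=v_{12}+\frac{v_{03}}{3\delta}+v_{11}^2+\frac{v_{20}v_{02}}2+\frac{v_{11}v_{02}}\delta+\frac{v_{02}^2}{4\delta^2}\,.\label{moments}
\end{align}

Let $\omega$ be the image of the measure $\frac13x_1^3\,\nu(\de x)$ under $x\mapsto3z/(2x_1)$, plus a mass $v_{20}^2/4$ at the point $2v_{11}/v_{20}$. By \eqref{vineq}, $\omega$ is carried by $[3a/2,\infty)$. With $Q(p)=p^2/3+8p^3/(27\delta)$ we claim that, for every real $b$,
\begin{gather}
\Var W_1^*=\int\omega(\de p),\qquad\Cov(W_1^*,U+bW_1^*)=\int(p+b)\,\omega(\de p),\nonumber\\
\Var(U+bW_1^*)\ge\int\big((p+b)^2+Q(p)\big)\,\omega(\de p).\label{omega}
\end{gather}
It suffices to take $b=0$, and the two equalities are then immediate from \eqref{moments}. In the last integral, the image measure contributes at most $v_{12}+v_{03}/(3\delta)$. By \eqref{vineq}, the added mass contributes
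\[
\frac43v_{11}^2+\frac{16v_{11}^3}{27\delta v_{20}}\le v_{11}^2+\frac{v_{20}v_{02}}2+\frac{v_{11}v_{02}}\delta\,.
\]
This proves the claim. For $b\ge-a$, \eqref{omega} and the Cauchy--Schwarz inequality give
\begin{equation}\label{kappa}
0\le\Corr(W_1^*,U+bW_1^*)\le\Big(1+\min_{t\ge a}\kappa_b(t)\Big)^{-1/2},
\end{equation}
where, substituting $p=3t/2$,
\[
\kappa_b(t)=\frac{Q(p)}{(p+b)^2}=\frac{t^2(3+4t/\delta)}{(3t+2b)^2}\,.
\]

We have $W_2^*=U-aW_1^*$. On $[a,\infty)$ the derivative of $\kappa_{-a}$ has the sign of $t^2-2at-a\delta$, so the minimum is at $t=a+\sqrt a$. Its value is $(1+\sqrt a)^2/(4-(1+\sqrt a)^2)$, which gives \eqref{lin1}. Similarly, $Z_2^*=U+\delta W_1^*$. The function $\kappa_\delta$ is increasing and $1+\kappa_\delta(a)=4/(\delta(3-\delta)^2)$, which gives \eqref{lin2}.

For sharpness, let $d\ge0$ and drive both inputs by the same Poisson process:
\begin{equation}\label{example}
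X_1(t)=\Pi(\varepsilon t)-(1+\varepsilon)t,\qquad X_2(t)=d\,\Pi(\varepsilon t)+(a-d\varepsilon)t.
\end{equation}
For small $\varepsilon>0$ this input is admissible, with $m_1=1$ and $m_2=\delta$. Its cumulants of orders two and three are $v_{rs}=\varepsilon(a+d)^s$. As $\varepsilon\downarrow0$ the products of cumulants in \eqref{moments} become negligible, and the correlation in \eqref{kappa} tends to $(1+\kappa_b(a+d))^{-1/2}$. Take $d=\sqrt a$ for \eqref{lin1} and $d=0$ for \eqref{lin2}.
\end{proof}

The bound in \eqref{lin1} increases to $\sqrt3/2$ as $\delta\uparrow1$. For comparison, when $X_1$ is a Brownian motion with drift and $X_2$ is deterministic, \eqref{moments} gives the correlation $\delta/\sqrt{1+2\delta}$ found in \cite{kbm2016}, which increases to $1/\sqrt3$.

\bigskip\noindent
{\bf Remark 1.}
For arbitrary functions of two downstream buffers there is no bound below one in terms of $m_2/m_1$. Take a single-source tandem with $n=3$, where $J$ is a Poisson process with jump times $\tau_1<\tau_2<\ldots$, and put $\tau_0=0$. By \eqref{sup}, $Z_k^*=\max_{i\ge0}(i-r_k\tau_i)$. Fix $r_1,r_2$ and let $r_3\uparrow r_2$. The maximizing index $i^*$ for $k=2$ is a.s.\ unique, and only finitely many indices compete with it for $r_3$ near $r_2$. So, with probability tending to one, $i^*$ is also the maximizer for $k=3$. On that event $W_3^*=(r_2-r_3)\tau_{i^*}$, and
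\[
W_1^*+W_2^*+\frac{r_2}{r_2-r_3}W_3^*=i^*
\]
is an integer. Thus the nonconstant variable $\cos(2\pi W_1^*)$ agrees, with probability tending to one, with a function of $(W_2^*,W_3^*)$ that is bounded by one. Hence $\rho(W_1^*,(W_2^*,W_3^*))\to1$, however small $m_2/m_1$ is.

\bigskip\noindent
{\bf Remark 2.}
In spite of \eqref{lin2}, Theorem~\ref{thm1} has no analogue for monotone functions of $Z_l^*$. Take \eqref{example} with $d=0$, a single-source tandem with $r_1=1+\varepsilon$ and $r_2=\delta+\varepsilon$, and put $y=1-r_2/r_1$. The formula for $Z_k^*$ in Remark~1 shows that $\{Z_1^*>0\}\subset\{Z_2^*>y\}$. The first event has probability $\varepsilon/r_1$. By the Pollaczek--Khinchin formula, $Z_2^*$ is a geometric sum of uniform variables on $(0,1)$, so that
\[
P(Z_2^*>y)\le\frac{\varepsilon}{r_2}(1-y)+\frac{\varepsilon^2}{r_2^2}=\frac{\varepsilon}{r_1}+O(\varepsilon^2).
\]
The correlation of the two indicators thus tends to one as $\varepsilon\downarrow0$, for every fixed $\delta$.

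\bigskip\noindent
{\bf Remark 3.}
The steady-state class workloads of a stable $M/G/1$ queue with preemptive resume priorities are a special case of $W^*$, also when several classes can arrive simultaneously; see \cite{kella1993,kb2020}. With unit service speed, $m_k=1-\varrho_k$, where $\varrho_k$ is the total load of the $k$ highest classes. By Theorem~\ref{thm1}, a function of the workloads of classes $1,\ldots,j$ and a nondecreasing function of those of classes $l,\ldots,n$ have correlation at most $\sqrt{(1-\varrho_l)/(1-\varrho_j)}$, for all service time distributions.

\begin{thebibliography}{9}

\bibitem{bbrw2014}
E.S. Badila, O.J. Boxma, J.A.C. Resing and E.M.M. Winands (2014). Queues and risk models with simultaneous arrivals. \emph{Adv. Appl. Probab.} {\bf 46}, 812--831.

\bibitem{ddr2007}
K. D\k{e}bicki, A.B. Dieker and T. Rolski (2007). Quasi-product forms for L\'evy-driven fluid networks. \emph{Math. Oper. Res.} {\bf 32}, 629--647.

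\bibitem{dkm2026}
K. D\k{e}bicki, N. Kriukov and M. Mandjes (2026). L\'evy-driven queuing networks in multi-scale light and heavy traffic. arXiv:2602.04024.

\bibitem{dks2001}
A. Dembo, A. Kagan and L.A. Shepp (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} {\bf 7}, 343--350.

\bibitem{kella1993}
O. Kella (1993). Parallel and tandem fluid networks with dependent L\'evy inputs. \emph{Ann. Appl. Probab.} {\bf 3}, 682--695.

\bibitem{kella2000}
O. Kella (2000). Non-product form of two-dimensional fluid networks with dependent L\'evy inputs. \emph{J. Appl. Probab.} {\bf 37}, 1117--1122.

\bibitem{kb2020}
O. Kella and O. Boxma (2020). Synchronized L\'evy queues. \emph{J. Appl. Probab.} {\bf 57}, 1222--1233. arXiv:1911.03672.

\bibitem{kw1992}
O. Kella and W. Whitt (1992). A tandem fluid network with L\'evy input. In: U.N. Bhat and I.V. Basawa (eds.), \emph{Queueing and Related Models}, Oxford University Press, 112--128.

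\bibitem{kbm2016}
D.T. Koops, O.J. Boxma and M.R.H. Mandjes (2016). A tandem fluid network with L\'evy input in heavy traffic. \emph{Queueing Systems} {\bf 84}, 355--379.

\end{thebibliography}

\end{document}
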